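\documentclass[10pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\tildeM}{\widetilde{M}}
\newcommand{\tildeB}{\widetilde{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calC}{\mathcal{C}}

\begin{document}

\title{The VAT-Complexity of Connectivity in Dynamic Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The VAT-model (virtual address translation model) counts the cache faults on all layers of the address translation tree. We show that every data structure for dynamic connectivity on $n$ vertices incurs $\Omega(d\log_{dB} n)$ amortized faults per operation. Here $B$ is the page size in words of $\Theta(\log n)$ bits, $d$ is the depth of the translation tree for $n$ words, and the cache has size $M\le n^{1-\varepsilon}$. The bound holds already for paths and makes no assumption about how data is represented. It is tight for forests if $M\ge n^{\varepsilon}$ or $B\ge\log^{\varepsilon}n$, provided that the cache holds a sufficiently large multiple of $d$ pages. For constant page size it reads $\Omega(\log^2 n/\log\log n)$, whereas the external memory bounds for the individual layers add up to $O(\log n\log\log n)$. The proof also shows that, under any polynomial tall cache assumption, every cache-oblivious data structure for connectivity in forests loses a factor $\Omega(\log n/\log\log n)$ at some block size.
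\end{abstract}

\section{Introduction}

The memory of a computer consists of levels of different speeds, and data travels between them in blocks. The EM-model (external memory model)~\cite{AV} considers two levels and counts how often a block has to be fetched into the faster one, the cache. A cache-oblivious algorithm~\cite{FLPR} does not know the block size and tries to keep this count small for all block sizes at once.

Virtual memory makes many block sizes relevant to the same access. An address is translated by walking down a tree of arity $K$ and depth $d$ whose leaves are pages of $B$ words. A node on layer $\ell$ is responsible for $K^\ell B$ consecutive addresses, and each node on the walk may be missing from the cache. Jurkiewicz and Mehlhorn~\cite{JM} measured an extra logarithmic factor in the running times of programs such as repeated binary search and heapsort. They explained it with the VAT-model, which charges for the faults on all layers.

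A better algorithm often removes most of this factor. Jurkiewicz, Mehlhorn, and Nicholson~\cite{JMN} showed that an EM-algorithm with block size $dB$ can be simulated with $4d$ faults per block transfer. For scanning, and for sorting with a large enough cache, the larger block size makes up for the factor $d$. For a data structure of logarithmic cost it does not, and the simulation yields $O(d\log_{dB}n)$ faults per operation. For $K=B=2$ this is $O(\log^2 n/\log\log n)$. Searching and partial sums can be done with only $O(\log n\log\log n)$ faults, since the van Emde Boas layout~\cite{Prokop} suits all layers simultaneously. This raises the question of whether a good layout can always hide the translation in this way, or whether some basic problems of logarithmic cost must pay for it in full. We show that dynamic connectivity and union-find must.

In the dynamic connectivity problem, edges are inserted into (\emph{link}) and deleted from (\emph{cut}) a graph on $n$ vertices, and a query asks whether two vertices are connected. Without cuts, this is the union-find problem. Our main result says that the simulation of~\cite{JMN} cannot be beaten for these problems by any data structure. Sizes are measured in words of $\Theta(\log n)$ bits, and $M$ is the cache size.

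\begin{theorem}\label{thm:main}
Fix $\varepsilon\in(0,1)$. Let $2\le K\le B\le M\le n^{1-\varepsilon}$ and $d=\lceil\log_K(n/B)\rceil$.
\begin{enumerate}
\item[(a)] Every data structure for dynamic connectivity has amortized VAT-cost
\[ \Omega(d\log_{dB} n), \]
even if the graph is always a disjoint union of paths and each query may err with probability $1/3$. If there are no cuts, the same bound holds for the worst-case cost.
\item[(b)] Assume $M\ge c\,dB$ for a sufficiently large constant $c$. The amortized bound is attained for forests if $B\ge\log^\varepsilon n$ or $M\ge n^\varepsilon$. The worst-case bound is attained for union-find if $B\le\log^{O(1)}n$.
\end{enumerate}
\end{theorem}

The reason is that a connectivity structure cannot exploit two very different block sizes. Suppose that it incurs $t\ge1$ amortized faults per operation with block size $B_1$. We prove that it then incurs
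\[ \Omega\left(\frac{\log n}{\log (tB_1\log n)}\right) \]
faults per query with \emph{every} other block size, as long as both caches have size at most $n^{1-\varepsilon}$ (Theorem~\ref{thm:two}). In particular, polylogarithmic running time forces $\Omega(\log n/\log\log n)$ faults even with blocks of size $\sqrt n$, where a structure for forests that is tuned to this size needs $O(1)$. So there is no optimal cache-oblivious structure for forests (Theorem~\ref{thm:oblivious}).

Fredman and Saks~\cite{FS} proved a worst-case bound of $\Omega(\log n/\log\log n)$ memory accesses for union-find. P\u{a}tra\c{s}cu and Demaine~\cite{PD} proved an amortized bound of $\Omega(\log n)$ accesses, and of $\Omega(\log_B n)$ block transfers, for dynamic connectivity and for partial sums. These bounds concern one block size at a time. For $K=B=2$, their sum over all layers is only of order $\log n\log\log n$, and for partial sums no more is true. Cache-obliviousness is known to have a price for sorting without a tall cache and for permuting~\cite{BF}, for the constant factor in searching~\cite{Bender}, and for the space needed in range reporting~\cite{AHZ}. Those results assume comparisons or indivisible items. We know of no earlier published separation without such an assumption.

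Our proof uses the epochs of Fredman and Saks and the cell sampling technique of Panigrahy, Talwar, and Wieder~\cite{PTW}; Larsen~\cite{Larsen} combined the two before. The new ingredient is a tournament that samples one further block of a query in each epoch and keeps the surviving query uniformly distributed. Its random priorities are borrowed from min-wise hashing~\cite{Broder}. The upper bounds rest on known data structures~\cite{AABV,Blum,HK}.

\section{The EM-Model}\label{sec:EM}

The memory consists of $2^w$ cells of $w$ bits each, where $2\log n\le w=O(\log n)$. Logarithms are binary unless a base is given. An EM-machine divides the memory into aligned blocks of $\tildeB$ cells and has a cache of size $\tildeM\ge\tildeB$. A cell can be accessed only while its block is in the cache, and loading a block is a fault. We allow every replacement strategy, including those that know the future.

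For the lower bounds, a \emph{program} is any data structure in the cell-probe model. An operation receives its arguments, may consult a random string that is fixed at the start, and reads and writes cells adaptively. Computation and local storage are free, but only the memory survives the operation. The graph is initially empty, and the initial memory may be any function of the random string. For every fixed sequence of operations, each query must be answered correctly with probability at least $2/3$. A program may be tuned to a particular machine. Once it is fixed, we can count the faults that its accesses cause on any machine. Our upper bounds are deterministic and use an ordinary word RAM.

A program has \emph{amortized cost} $t$ on a machine if every sequence of $m$ operations can be executed with at most $t(m+n)$ faults in expectation. It has \emph{worst-case cost} $t$ if every sequence can be executed so that each single operation incurs at most $t$ faults in expectation. We need two simple facts about a time interval that contains $F$ faults.

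\begin{enumerate}
\item[(F1)] At most $\tildeM+\tildeB F$ cells change during the interval. Indeed, every accessed block was either in the cache at the beginning or loaded later.
\item[(F2)] If the cache holds $W$ blocks, then LRU with $2W$ blocks incurs at most $2F+2W$ faults during the interval~\cite{ST}. Indeed, a subinterval with $2W$ faults of LRU accesses at least $2W$ distinct blocks, and the smaller cache has to load at least $W$ of them.
\end{enumerate}

\section{The VAT-Model}\label{sec:VAT}

A VAT-machine~\cite{JM,JMN} has pages of $B$ cells and a $K$-ary translation tree that is just deep enough to cover the addresses in use. The pages form layer $0$. The nodes on layer $\ell$ correspond to the aligned ranges of $K^\ell B$ cells. A node fits into a page, and hence $K\le B$. The cache has room for $M/B$ nodes, pages included. An access visits all nodes on the path from the root to its page, and a node must be in the cache when it is visited. The root is always present. Loading any other node is a fault.

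We use two connections with the EM-model. The first is immediate, since the cache never holds more than $M/B$ nodes of one layer.

\begin{enumerate}
\item[(V1)] The faults on a layer $\ell$ below the root are the faults of a valid replacement strategy for the same accesses on the EM-machine with block size $K^\ell B$ and cache size $K^\ell M$.
\item[(V2)] \cite[Theorem 2]{JMN} Suppose that an EM-algorithm incurs $C(\tildeM,\tildeB,n)$ faults whenever $\tildeM\ge g(\tildeB)$, and that its addresses are covered by a translation tree of depth $d$. If $M\ge4g(dB)$, it can be run on the VAT-machine with at most $4d\,C(M/4,dB,n)$ faults.
\end{enumerate}

The parameter $d$ of Theorem~\ref{thm:main} is the depth needed for $n$ cells. The lower bound places no restriction on the space that the program uses.

\section{Few Writes Force Many Block Reads}\label{sec:core}

Suppose that vertices are joined into random groups of $r$, these groups are joined into random groups of $r$, and so on for $k$ steps, and that the final groups are colored at random. The color of a vertex can be found with $k+1$ reads by following parent pointers. To save block reads, one would store siblings together with their parent. But the siblings were placed before anyone knew that they would be siblings, and the later steps are too short to move much of the older data. We show that, for suitable parameters, no encoding saves even one read.

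Let $k\ge0$ and $r\ge2$ be integers, let $N_0$ be even, and put $N_j=r^jN_0$ and $V_j=\{j\}\times\{1,\dots,N_j\}$. For $1\le j\le k$, let $f_j:V_j\to V_{j-1}$ be uniformly distributed among the maps under which every node has exactly $r$ preimages, its \emph{children}. Let $f_0:V_0\to\{0,1\}$ be uniformly distributed. The elements of $V_k$ are the \emph{leaves}, and the \emph{color} of a leaf $x$ is $f_0(f_1(\cdots f_k(x)))$.

Fix a block size $\tildeB$ and a number $\tildeM\ge1$. An \emph{experiment} consists of the following jointly distributed objects: the maps $f_j$, a memory image $\mu$, a set $\calC$ of blocks with at most $\tildeM$ cells in total, a deterministic query procedure, and random variables $\calH_0,\dots,\calH_k$. The query procedure takes a leaf, works on its own copy of $\mu$, and returns a bit. One should think of $\calC$ as the cache and of $\calH_j$ as everything that happened before $f_j$ was chosen. The experiment is \emph{$u$-bounded} if the following holds for $0\le j\le k$.

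\begin{enumerate}
\item[(i)] The map $f_j$ is independent of $\calH_j$. Moreover, $\calH_j$ determines the maps $f_k,\dots,f_{j+1}$, the query procedure, and a memory image $\mu_j$.
\item[(ii)] The expected number of cells in which $\mu$ and $\mu_j$ differ is at most $uN_j$.
\end{enumerate}

\begin{theorem}\label{thm:core}
Consider a $u$-bounded experiment with $u\ge1$, $w\ge2$, and
\[ k\le w,\qquad r\ge uw^6,\qquad N_0\ge w^3\bigl(\tildeM+krw^2\tildeB\bigr). \]
Let $x$ be a uniformly random leaf, independent of the experiment. The probability that the query for $x$ returns the color of $x$ and accesses at most $k$ distinct blocks outside $\calC$ is at most $1/2+43/w$.
\end{theorem}

The point is that the condition on $r$ does not involve $\tildeB$. The proof uses a standard inequality, which says that a short message cannot bias a concentrated quantity by much.

\begin{lemma}\label{lem:advice}
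Let $f$ be a random variable, and let $D$ be a random word from a finite prefix-free set of binary words, depending on $f$ in any way. If a real function $\varphi$ satisfies $\E[2^{\varphi(f,\omega)}]\le2^\gamma$ for every fixed word $\omega$ of the set, then $\E[\varphi(f,D)]\le\E[|D|]+\gamma$.
\end{lemma}

\begin{proof}
By Kraft's inequality, $\E[2^{\varphi(f,D)-|D|}]\le\sum_\omega2^{-|\omega|}\,\E[2^{\varphi(f,\omega)}]\le2^\gamma$. Now apply Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Put $p=w^2/r$, so that $p\le1$.

\medskip\noindent\emph{The tournament.}
We assign to every node a leaf below it, its \emph{champion}, and we define sets $\calC=Z_k\subseteq Z_{k-1}\subseteq\dots\subseteq Z_0$ of \emph{open} blocks. A leaf is its own champion. The rounds are numbered $j=k,k-1,\dots,1$. For round $j$ we draw a uniform priority in $[0,1]$ for every block and for every node of $V_j$, and a uniform index in $\{1,\dots,r\}$ for every node of $V_{j-1}$. All draws are independent of each other and of the experiment. Together they form the \emph{lottery}. Round $j$ has four steps.

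\begin{enumerate}
\item For every $y\in V_j$, run the query of its champion. The first block outside $Z_j$ that it accesses, if there is one, is the \emph{request} of $y$.
\item Call a block \emph{popular} if more than $N_j/(rw^2)$ nodes request it. If $y$ requests a block that is not popular, this block is the \emph{ticket} of $y$. Otherwise the ticket of $y$ is $y$ itself. Call $y$ \emph{single} if none of its siblings has the same ticket.
\item For every $z\in V_{j-1}$, use the index of $z$ to pick one of its children. If this child is not single, it wins. If it is single, the winner is the single child of $z$ whose ticket has the smallest priority. The champion of the winner becomes the champion of $z$.
\item Obtain $Z_{j-1}$ from $Z_j$ by adding the popular blocks and all blocks of priority at most $p$.
\end{enumerate}

We say that $z$ \emph{stalls} if its winner is not single or if the ticket of its winner has priority greater than $p$. If $z$ does not stall and its winner has a request, then this request belongs to $Z_{j-1}\setminus Z_j$.

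\medskip\noindent\emph{The tournament is fair.}
Condition on the experiment and on the rounds before round $j$. This fixes the tickets of round $j$. Suppose that $z$ has $U$ single children. A child that is not single wins with probability $1/r$, and a single child wins with probability $(U/r)(1/U)=1/r$. Furthermore, $z$ stalls with probability
\begin{equation}\label{eq:stall}
1-\frac Ur+\frac Ur(1-p)^U\ \le\ 1-\frac Ur+\frac1{pr}\ =\ 1-\frac Ur+\frac1{w^2}.
\end{equation}

Let $y^*$ be an independent uniform node of $V_0$ and let $x^*$ be its champion. Condition on the experiment and on the rounds $k,\dots,i+1$. A given node of $V_i$ lies on the path from $x^*$ to $y^*$ if and only if it and its ancestors win the remaining $i$ rounds and its ancestor in $V_0$ is $y^*$. This has probability $r^{-i}/N_0=1/N_i$. For $i=k$, we see that $x^*$ is uniform and independent of the experiment. It therefore suffices to prove the theorem for $x=x^*$. For $i=j-1$, we see that the probability that the ancestor of $x^*$ in $V_{j-1}$ stalls equals the expected fraction of stalling nodes in $V_{j-1}$.

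\medskip\noindent\emph{The open blocks have a short description.}
For $0\le j\le k$, the message $D_j$ lists the following cells, each with its address and its content in $\mu$:
\begin{itemize}
\item the cells of the blocks in $\calC$, marked as such;
\item the cells of the blocks that were popular in one of the rounds $k,\dots,j+1$;
\item the cells in which $\mu$ and $\mu_j$ differ and whose block had priority at most $p$ in one of these rounds.
\end{itemize}
There are fewer than $rw^2$ popular blocks per round. The priorities are independent of the experiment. By (ii), the expected number of listed cells is thus at most
\[ \tildeM+krw^2\tildeB+kp\,uN_j\ \le\ \frac{N_j}{w^3}+\frac{N_j}{w^3}. \]
A list of $R$ cells has a prefix-free encoding with $(2w+2)R+1\le3wR+1$ bits. Since $N_j\ge w^3$,
\begin{equation}\label{eq:length}
\E[|D_j|]\le 8N_j/w^2 .
\end{equation}

Given $\calH_j$, the lottery, and $D_j$, we know the content in $\mu$ of every block of $Z_j$. A block of $\calC$ or a popular block is listed completely, and any other block of $Z_j$ agrees with $\mu_j$ outside the listed cells. We also know $\calC$, the query procedure, and $f_k,\dots,f_{j+1}$. So we can replay the rounds $k,\dots,j+1$, find the champions of all nodes of $V_j$, and run their queries as long as they stay in $Z_j$. In particular, for $j\ge1$, \emph{the tickets of round $j$ are a function of $\calH_j$, the lottery, and $D_j$.} Note also that $f_j$ remains uniform when we condition on $\calH_j$ and the lottery.

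\medskip\noindent\emph{Few nodes stall.}
Let $j\ge1$ and condition on $\calH_j$ and the lottery. Every possible value $\omega$ of $D_j$ defines tickets for $V_j$, and a ticket held by several nodes is held by at most $N_j/(rw^2)$ nodes. The \emph{defect} of $z\in V_{j-1}$ is $r$ minus the number of distinct tickets among its children. Let $X(f_j,\omega)$ be the sum of the defects over the first half of $V_{j-1}$.

Fix $\omega$ and generate $f_j$ by drawing the nodes of $V_j$ in random order, $r$ at a time for each parent. Then $X$ counts those among the first $N_j/2$ draws that repeat the ticket of an earlier sibling. Before each of these draws, more than $N_j/2$ nodes remain, and at most $r\cdot N_j/(rw^2)$ of them would cause a repetition. So a repetition has conditional probability at most $2/w^2$, and
\[ \E\bigl[2^{X(f_j,\omega)}\bigr]\le(1+2/w^2)^{N_j/2}\le2^{2N_j/w^2}. \]
We apply Lemma~\ref{lem:advice}, remove the conditioning, and use (\ref{eq:length}). This gives $\E[X(f_j,D_j)]\le10N_j/w^2$. The same bound holds for the second half of $V_{j-1}$.

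A ticket shared by $i\ge2$ siblings contributes $i-1\ge i/2$ to the defect. Hence the expected fraction of nodes of $V_j$ that are not single is at most $40/w^2$. By (\ref{eq:stall}), the expected fraction of stalling nodes in $V_{j-1}$ is at most $41/w^2$. There are $k\le w$ rounds. By fairness,
\begin{equation}\label{eq:path}
\Pr[\text{some ancestor of $x^*$ stalls}]\le41/w .
\end{equation}

\medskip\noindent\emph{The champions cannot know their colors.}
For $y\in V_0$, define a guess for $f_0(y)$. It is the answer of the query of the champion of $y$ if this query stays in $Z_0$, and $0$ otherwise. The guesses are a function of $\calH_0$, the lottery, and $D_0$. Let $A$ be the number of correct guesses and put $\lambda=8/w$. For any fixed guesses and uniform $f_0$,
\[ \E\bigl[2^{\lambda(A-N_0/2)}\bigr]=\Bigl(\cosh\frac{\lambda\ln2}2\Bigr)^{N_0}\le2^{\lambda^2N_0/8}. \]
We apply Lemma~\ref{lem:advice} conditioned on $\calH_0$ and the lottery, and then (\ref{eq:length}). For the actual guesses, we obtain $\lambda\,\E[A-N_0/2]\le16N_0/w^2$. Thus
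\begin{equation}\label{eq:guess}
\Pr[\text{the guess for $y^*$ is correct}]\le1/2+2/w .
\end{equation}

Finally, suppose that no ancestor of $x^*$ stalls and that the query for $x^*$ leaves $Z_0$. The leaf $x^*$ is the champion of all its ancestors, so in every round $j$ its query produced a request in $Z_{j-1}\setminus Z_j$. Together with a block outside $Z_0$, these are $k+1$ distinct blocks outside $\calC$. Consequently, if the query for $x^*$ is correct and accesses at most $k$ blocks outside $\calC$, then an ancestor of $x^*$ stalls or the guess for $y^*$ is correct. Adding (\ref{eq:path}) and (\ref{eq:guess}) completes the proof.
\end{proof}

\section{EM-Algorithms for Two Block Sizes}\label{sec:two}

A program that is efficient with small blocks changes few cells. By Theorem~\ref{thm:core}, it cannot be much more efficient with large blocks. An amortized program might save its writes for the last and shortest steps of the grouping. We prevent this by undoing and repeating the short steps many times. It is important for the next section that one sequence of operations works for all block sizes.

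\begin{theorem}\label{thm:two}
Fix $\varepsilon\in(0,1)$ and let $n$ be sufficiently large. Consider a program for dynamic connectivity on paths that has amortized cost $t\ge1$ on the EM-machine with block size $B_1$ and cache size $M_1\le n^{1-\varepsilon}$. There is a random sequence of operations with a fixed number $q$ of queries such that:
\begin{enumerate}
\item[(1)] Its length $m$ always satisfies $m+n\le5q$.
\item[(2)] On every EM-machine with block size $B_2$ and cache size $M_2$, where $B_2\le M_2\le n^{1-\varepsilon}$, the expected number of faults during the queries is
\[ \Omega\left(q\cdot\left(1+\frac{\log n}{\log(tB_1\log n)}\right)\right). \]
\end{enumerate}
If the program supports no cuts and has worst-case cost $t$ on the first machine, there is a random sequence without cuts that has $q\ge\sqrt n$ queries and satisfies (2).
\end{theorem}

\begin{proof}
Put
\[ u=6wtB_1,\qquad r=\lceil uw^6\rceil,\qquad k=\lfloor(\varepsilon/4)\log_r n\rfloor , \]
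and let $N_0$ be the largest even integer with $r^kN_0\le n-1$. Since $r^k\le n^{\varepsilon/4}$, we have $N_k\ge n/2$ and $N_0\ge n^{1-\varepsilon/4}/2\ge M_1$. Also $k+1\le w$. If $k\ge1$, then $r\le n^{\varepsilon/4}$. Whether or not $k=0$, we therefore have
\[ w^3(2M_2+krw^2B_2)\le3w^6n^{1-3\varepsilon/4}\le N_0 . \]
So the numerical conditions of Theorem~\ref{thm:core} hold with $\tildeM=2M_2$ and $\tildeB=B_2$.

We use the leaves and one more vertex $x_0$ as vertices; the others stay isolated. When \emph{epoch $j$} begins, every node of $V_j$ is represented by a path through the leaves below it. The epoch chooses $f_j$ afresh. For $j\ge1$, it links the paths of each set of siblings end to end. For $j=0$, it links $x_0$ and all paths of color $1$ end to end. Epoch $j$ has at most $N_j$ links. After epoch $0$, a leaf is connected to $x_0$ if and only if its color is $1$. A \emph{random query} asks this question for a fresh uniform leaf.

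The sequence is a $k$-run, where a \emph{$j$-run} has three parts:
\begin{enumerate}
\item epoch $j$;
\item $r$ successive $(j-1)$-runs if $j\ge1$, and $(k+1)N_0$ random queries if $j=0$;
\item cuts that remove the links of the first part.
\end{enumerate}
The number of $j$-runs is $r^{k-j}$. Hence there are $q=(k+1)N_k$ queries and at most $2q$ updates. Since $n\le2N_k$, property (1) follows.

Choose one of the $q$ queries by drawing its serial number uniformly and independently of everything else. We obtain an experiment as follows. The map $f_j$ is the one chosen by the $j$-run that contains the query. The variable $\calH_j$ consists of the serial number, the random string of the program, and all random choices made before this run. The image $\mu_j$ is the memory at the start of this run, and $\mu$ is the memory just before the query. The set $\calC$ is the content, just before the query, of an LRU-cache with $2W$ blocks of size $B_2$, where $W=\lfloor M_2/B_2\rfloor$. Condition (i) holds, and the argument of the query is independent of the experiment.

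On the first machine, the whole sequence incurs at most $5tq$ faults in expectation. The chosen query lies in a uniformly random $j$-run. By (F1), the expected number of cells in which $\mu$ and $\mu_j$ differ is at most
\[ M_1+B_1\cdot\frac{5tq}{r^{k-j}}=M_1+5(k+1)tB_1N_j\le uN_j . \]
This is condition (ii).

The query is correct with probability at least $2/3$. By Theorem~\ref{thm:core}, it accesses at least $k+1$ blocks outside $\calC$ with probability at least $1/6-43/w\ge1/7$. So LRU incurs at least $q(k+1)/7$ faults during the queries, in expectation. The queries come in batches of at least $N_0$, and $W=o(N_0)$. We apply (F2) to each batch. On the second machine, every strategy then incurs an expected number of at least
\[ \frac{q(k+1)}{14}-\frac{qW}{N_0}\ \ge\ \frac{q(k+1)}{15} \]
faults during the queries. Since $k+1\ge\max(1,(\varepsilon/4)\log_rn)$ and $\log r=O(\log(tB_1\log n))$, property (2) follows.

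Without cuts, we perform the epochs $k,\dots,0$ once and then $q=N_0$ random queries. At most $N_j$ links and $N_0$ queries follow the start of epoch $j$. By (F1), they change at most $M_1+2tB_1N_j\le uN_j$ cells in expectation. The rest of the argument is unchanged, with the start of epoch $j$ in place of the start of the $j$-run.
\end{proof}

For $B_1=M_1=1$, the number of faults is at most the number of memory accesses. Hence a program with polylogarithmic amortized running time has amortized cost $\Omega(\log n/\log\log n)$ on every EM-machine with cache size at most $n^{1-\varepsilon}$.

\section{Optimal VAT-Algorithms for Connectivity}\label{sec:optimal}

A VAT-machine contains many EM-machines. Its lowest layer limits the number of writes, and Theorem~\ref{thm:two} then gives the same bound for each of $\Omega(d)$ layers.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
From $K\le B\le n^{1-\varepsilon}$ we get $d=\Theta(\log_Kn)$ and $d\ge\varepsilon\log n/\log B$. Hence
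\begin{equation}\label{eq:dB}
dB=\Omega(\sqrt B\log n)\qquad\text{and}\qquad\log(dB)=\Theta(\log(B\log n)).
\end{equation}
Let $t$ be the VAT-cost of the program. We may assume $t\le\log^2n$, as otherwise there is nothing to prove. The program then has cost $\log^2n$ on the EM-machine with block size $B$ and cache size $M$. Take the sequence that Theorem~\ref{thm:two} provides for this machine, with $\varepsilon/2$ in place of $\varepsilon$.

Let $0\le\ell\le(\varepsilon/2)\log_Kn$. Then $K^\ell M\le n^{1-\varepsilon/2}$, so property (2) applies to block size $K^\ell B$ and cache size $K^\ell M$. The accesses therefore cannot all lie in one block of this size, and so layer $\ell$ lies below the root. By (V1), (2), and (\ref{eq:dB}), the queries incur $\Omega(q\log_{dB}n)$ expected faults on layer $\ell$. There are $\Omega(d)$ such layers. On the other hand, the queries incur at most $5tq$ expected faults in the amortized case and at most $tq$ in the worst case. Thus $t=\Omega(d\log_{dB}n)$.
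\end{proof}

For the upper bound we need an EM-algorithm. The following one combines Euler tours~\cite{HK} with a variant of the level-balanced B-trees of Agarwal, Arge, Brodal, and Vitter~\cite{AABV}; see also the remark in~\cite[Section 2.2]{PD}. We include it to make the conditions on the parameters explicit.

\begin{lemma}\label{lem:upper}
Fix $\delta\in(0,1]$. Assume $2\le\tildeB\le n$, $\tildeM\ge c'\tildeB$ for a sufficiently large constant $c'$, and $\log_{\tildeM/\tildeB}n=O(\tildeB^{1-\delta})$. Then dynamic connectivity in forests can be solved in space $O(n)$ with amortized EM-cost $O(\log_{\tildeB}n)$.
\end{lemma}

\begin{proof}
Put $b=\max(2,\lfloor\tildeB^{\delta/2}\rfloor)$. By assumption, multi-way mergesort sorts $x=O(n)$ records with $O(1+x/b^2)$ faults.

Represent every tree by an Euler tour with one item per vertex and two per edge. Keep all tours in one string, separated by markers, with the spare edge items in front and the spare markers at the end. An ordinary B-tree maps edges to their items. Two vertices are connected if and only if equally many markers precede them, and a link or cut moves $O(1)$ substrings. So it suffices to support three operations on a string of $N=O(n)$ items: counting the items or markers before a given item, finding the $i$-th item or marker, and moving a substring.

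Let $n_i=\lceil N/b^i\rceil$ and let $h\ge1$ be minimal with $n_h\le b$. The items form level $0$ of an ordered tree. Between operations, level $i$ has at most $2n_i$ nodes, each with at most $2b$ children. A root stores the order of the $O(b)$ nodes of level $h$. Each level has an array with one record per node, and a table maps items to their records. A record holds a parent pointer, the numbers of items and markers below the node, and the location of the children. Below the root we maintain the invariant that all children of a node, except possibly the first, are consecutive and in order in their array. A record thus has constant size, and the children of a node can be read and updated with $O(1)$ faults. Counting and finding cost $O(h)$.

To move a substring, we first split the tree at its two ends and at its destination. A split proceeds bottom-up and divides every node below the root that has items on both sides of the position. The left part keeps the old record. The right part gets a new record at the end of the array, and its children get new parent pointers. If the parent is not the root, it is divided next, and the new record becomes the first child of its right part. So the invariant is preserved and no degree below the root grows. After the three splits, the move only reorders the children of the root. This costs $O(h)$ faults and adds at most three nodes per level.

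If some level $i$ now has more than $2n_i$ nodes, we take the lowest such level and rebuild. We compute the left-to-right order of level $i-1$ top-down, with $O(1)$ sorts and scans per level, and permute its records into this order. With $O(1)$ further sorts we correct the parent pointers on level $i-2$, or the table if $i=1$. Then we build the levels from $i$ upwards by grouping $2b$ consecutive nodes at a time, which leaves at most $n_{i'}$ nodes on each level $i'\ge i$. In total, $O(1+\log n_i)$ sorts and scans handle $O(b^2n_i)$ records and incur $O(n_i)$ faults. At least $n_i/3$ moves have occurred since level $i$ was last built. Rebuilding therefore costs $O(1)$ per move and level, and $h=O(\log_{\tildeB}n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Space $O(n)$ is covered by a translation tree of depth $d'=\Theta(d)$. Put $\tildeB=d'B$ and $\tildeM=M/4$. For large $c$, we have $\tildeM\ge c'\tildeB$. If $B\ge\log^\varepsilon n$, then $\tildeB=\Omega(\log^{1+\varepsilon/2}n)$ by (\ref{eq:dB}). If $B<\log^\varepsilon n$ and $M\ge n^\varepsilon$, then $\log_{\tildeM/\tildeB}n=O(1)$. In both cases Lemma~\ref{lem:upper} applies with $\delta=\varepsilon/(2+\varepsilon)$, and (V2) gives amortized cost $O(d\log_{dB}n)$.

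Blum~\cite{Blum} solves union-find in linear space and worst-case time $O(\log n/\log\log n)$. Each access causes $O(d)$ faults. For $B\le\log^{O(1)}n$, the product is $O(d\log_{dB}n)$ by (\ref{eq:dB}).
\end{proof}

As an example, let $K=B=2$ and $M=\sqrt n$. Connectivity in forests then has amortized VAT-complexity $\Theta(\log^2n/\log\log n)$. Yet Lemma~\ref{lem:upper} provides, for each layer $\ell$, a structure with cost $O(\log n/(\ell+1))$ on the EM-machine of that layer. These costs add up to $O(\log n\log\log n)$. So the VAT-complexity of a problem can be far larger than the sum of its EM-complexities over the layers.

Partial sums behave differently. Store in each node of a complete binary tree the sum of its left subtree, and use the van Emde Boas layout~\cite{Prokop}. Adding to an entry or computing a prefix sum follows one path from the root. The addresses increase along this path, and it meets $O(\log n/(\ell+1))$ blocks of size $2^{\ell+1}$. If the latest translation path is kept in the cache, the cost is $O(\log n\log\log n)$. The two problems have the same complexity $\Theta(\log n)$ without translation~\cite{PD}, and their VAT-complexities differ almost quadratically.

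\section{Cache-Oblivious Algorithms for Connectivity}\label{sec:oblivious}

A cache-oblivious program performs the same accesses on all EM-machines, so Theorem~\ref{thm:two} applies to any two of them. A tall cache assumption does not help, because both caches can be chosen tall.

\begin{theorem}\label{thm:oblivious}
Fix an integer $\gamma\ge2$. For every cache-oblivious program for dynamic connectivity in forests and every sufficiently large $n$, there is a block size $\tildeB$ with the following property. On the EM-machine with block size $\tildeB$ and cache size $\tildeB^\gamma$, the problem can be solved with amortized cost $O(\log_{\tildeB}n)$, but the amortized cost of the program is
\[ \Omega\left(\frac{\log n}{\log\log n}\cdot\log_{\tildeB}n\right). \]
\end{theorem}

\begin{proof}
Let $B_1=\lceil\log^2n\rceil$ and $B_2=\lfloor n^{1/(2\gamma)}\rfloor$. Both caches have size at most $\sqrt n$, and Lemma~\ref{lem:upper} applies to both machines with $\delta=1/2$. If the cost of the program on the first machine exceeds $\log^2n$, take $\tildeB=B_1$. Otherwise, Theorem~\ref{thm:two} with $\varepsilon=1/2$ shows that its cost on the second machine is $\Omega(\log n/\log\log n)$. Since $\log_{B_2}n=O(1)$, we can take $\tildeB=B_2$.
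\end{proof}

\section{Conclusion}

For caches of size at most $n^{1-\varepsilon}$, no layout or encoding hides the cost of address translation in dynamic connectivity or in worst-case union-find. Under the conditions of Theorem~\ref{thm:main}(b), an optimal VAT-algorithm for forests is an EM-algorithm tuned to the single block size $dB$. The bounds are asymptotic, and we have not tried to make the constants small. When $B<\log^\varepsilon n$ and $c\,dB\le M<n^\varepsilon$, a factor $\log\log n$ remains between our lower bound for forests and the cost $O(d\log n)$ of ordinary Euler tour trees.

\begin{thebibliography}{99}

\bibitem{AHZ} P.~Afshani, C.~Hamilton, and N.~Zeh. Cache-oblivious range reporting with optimal queries requires superlinear space. \emph{Discrete \& Computational Geometry} 45, 2011.

\bibitem{AABV} P.~K. Agarwal, L.~Arge, G.~S. Brodal, and J.~S. Vitter. I/O-efficient dynamic point location in monotone planar subdivisions. In \emph{SODA}, 1999.

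\bibitem{AV} A.~Aggarwal and J.~S. Vitter. The input/output complexity of sorting and related problems. \emph{Communications of the ACM} 31(9), 1988.

\bibitem{Bender} M.~A. Bender, G.~S. Brodal, R.~Fagerberg, D.~Ge, S.~He, H.~Hu, J.~Iacono, and A.~L\'opez-Ortiz. The cost of cache-oblivious searching. \emph{Algorithmica} 61, 2011.

\bibitem{Blum} N.~Blum. On the single-operation worst-case time complexity of the disjoint set union problem. \emph{SIAM Journal on Computing} 15(4), 1986.

\bibitem{BF} G.~S. Brodal and R.~Fagerberg. On the limits of cache-obliviousness. In \emph{STOC}, 2003.

\bibitem{Broder} A.~Z. Broder. On the resemblance and containment of documents. In \emph{Compression and Complexity of Sequences}, 1997.

\bibitem{FS} M.~L. Fredman and M.~E. Saks. The cell probe complexity of dynamic data structures. In \emph{STOC}, 1989.

\bibitem{FLPR} M.~Frigo, C.~E. Leiserson, H.~Prokop, and S.~Ramachandran. Cache-oblivious algorithms. \emph{ACM Transactions on Algorithms} 8(1), 2012.

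\bibitem{HK} M.~R. Henzinger and V.~King. Randomized fully dynamic graph algorithms with polylogarithmic time per operation. \emph{Journal of the ACM} 46(4), 1999.

\bibitem{JM} T.~Jurkiewicz and K.~Mehlhorn. The cost of address translation. In \emph{ALENEX}, 2013. Full version: On a model of virtual address translation, arXiv:1212.0703.

\bibitem{JMN} T.~Jurkiewicz, K.~Mehlhorn, and P.~Nicholson. Cache-oblivious VAT-algorithms. arXiv:1404.3577, 2014.

\bibitem{Larsen} K.~G. Larsen. The cell probe complexity of dynamic range counting. In \emph{STOC}, 2012.

\bibitem{PTW} R.~Panigrahy, K.~Talwar, and U.~Wieder. Lower bounds on near neighbor search via metric expansion. In \emph{FOCS}, 2010.

\bibitem{PD} M.~P\u{a}tra\c{s}cu and E.~D. Demaine. Logarithmic lower bounds in the cell-probe model. \emph{SIAM Journal on Computing} 35(4), 2006.

\bibitem{Prokop} H.~Prokop. Cache-oblivious algorithms. Master's thesis, MIT, 1999.

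\bibitem{ST} D.~D. Sleator and R.~E. Tarjan. Amortized efficiency of list update and paging rules. \emph{Communications of the ACM} 28(2), 1985.

\end{thebibliography}

\end{document}
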